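# Generic partial calmness of bilevel programs with a linear follower: counterexamples and sharp smoothness thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimistic bilevel programs with $n$ unconstrained leader variables and a lower level problem that is linear in the follower's variable. Dempe and Zemkoho stated that such programs are always partially calm, which is known to be false. We determine when the statement becomes true for almost every perturbation. Let $n\ge4$, add constants to all of the follower's coefficients and add a linear term to the leader's objective. Then Hölder smoothness of order $s$ guarantees partial calmness at all local solutions, for almost every perturbation, if and only if $s\ge n/2$. Below this threshold the KKT conditions can fail at the unique global solution for almost every small perturbation, and so can the exactness of any prescribed penalty function of the follower's optimality gap. If only the follower is perturbed, the threshold for partial calmness is $n$.

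**Keywords:** Bilevel programming, Optimal value function, Partial calmness, Constraint qualifications, Sard's theorem.

**AMS subject classifications:** 90C30, 90C31, 58K05.

## 1 Introduction

Optimality conditions for a bilevel program are usually obtained from its KKT reformulation or from its optimal value reformulation. Both violate the Mangasarian–Fromovitz constraint qualification (CQ). Dempe and Zemkoho [4] therefore used the Guignard CQ for the first and the partial calmness of Ye and Zhu [19] for the second. Their Theorem 4.2 asserts partial calmness when the follower solves a linear program whose coefficients depend on the leader's variable. It assumes only that the leader is unconstrained, that the leader's objective is Lipschitz and that the follower always has a solution.

Mehlitz, Minchenko and Zemkoho [12] refuted this assertion. They proved it when only the right-hand side depends on the leader, and also under inner semicontinuity and constant rank assumptions; see [8] for other limitations of partial calmness. The counterexamples in [12] are degenerate. In the first one, for instance, the follower's cost coefficient has a double zero. One may therefore hope that [4, Theorem 4.2] is true after almost every perturbation of the data.

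Results of this type go back to Spingarn and Rockafellar [17], who shift the constraints of a nonlinear program by constants and tilt its objective. They use Sard's theorem, which asks for $n$ derivatives in $n$ variables. Generic linear independence conditions for complementarity constraints and for the KKT reformulation are studied in [16, 1]. Ke, Yao, Ye and Zhang [11] prove generic partial calmness of a combined reformulation when the leader has one variable. Lower level regularity under finite-dimensional perturbations is considered in [9].

We show that the generic version of [4, Theorem 4.2] is also false, and that no number of derivatives independent of $n$ repairs it. In our main example the leader's objective is a strongly convex quadratic and the follower minimizes a linear function over a square. The data are smooth of every order below $n/2$. For almost every small shift and every small tilt, the unique global solution is neither partially calm nor a KKT point. The example can be adapted to defeat any prescribed penalty function, and hence all Hölder versions of partial calmness at once.

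The order $n/2$, half of what Sard's theorem suggests, is exact. If the follower's data are smooth of order $\max\{2,n/2\}$ and the leader's gradient is locally Lipschitz, then partial calmness and the Guignard CQ hold at all local solutions of almost every perturbed problem. No Slater condition, boundedness or uniqueness is needed. The reason for the factor $1/2$ is that optimality itself excludes degeneracies of corank one, so that Sard's theorem is needed only from corank two on. Without the tilt this gain is lost, and the threshold for partial calmness is exactly $n$. Throughout, the shifts of the follower's coefficients are constant, that is, independent of the leader's variable.

Section 2 fixes the setting and states the tools that we quote. Section 3 contains the counterexamples and Section 4 the matching positive results. In Section 5 we carry the main example over to the demand adjustment problem (DAP) with demand-dependent link costs.

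## 2 Background material

Norms are Euclidean, $e^1,e^2,\dots$ are the unit vectors, and "null" and "almost every" refer to Lebesgue measure. Write $s\ge1$ as $s=l+\alpha$ with $l$ an integer and $0<\alpha\le1$. A map is of class $\mathrm{Lip}^s$ if it is of class $C^l$ and its derivatives of order $l$ are locally $\alpha$-Hölder. Thus $\mathrm{Lip}^2=C^{1,1}$ and $C^k\subset \mathrm{Lip}^k$.

Let $P=\mathbb R^m\times\mathbb R^{p\times m}\times\mathbb R^p$ and $N=\dim P$. A program is given by continuous maps $F:\mathbb R^n\times\mathbb R^m\to\mathbb R$ and $\theta:\mathbb R^n\to P$. For a *shift* $u\in P$, put $(a(x),B(x),b(x))=\theta(x)+u$. The follower's problem is to

$$\text{minimize } a(x)^\top y\ \text{ subject to } y\in K(x)=\{y\mid B(x)y\le b(x)\}.$$

Its solution set is $\Psi(x)$, its optimal value is $\varphi(x)$, and its optimality gap is $\mathcal G(x,y)=a(x)^\top y-\varphi(x)$. The first component of $u$, which shifts the cost vector, is denoted by $u_a$. For a *tilt* $\xi=(\xi_x,\xi_y)\in\mathbb R^{n+m}$, the leader's problem is to

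$$\text{minimize } F_\xi(x,y)=F(x,y)+\langle\xi,(x,y)\rangle\ \text{ subject to } x\in\mathbb R^n,\ y\in\Psi(x).\tag{1}$$

Its KKT reformulation is to minimize $F_\xi(x,y)$ subject to

$$a(x)+B(x)^\top\lambda=0,\quad \lambda\ge0,\quad B(x)y\le b(x),\quad \lambda^\top(b(x)-B(x)y)=0.\tag{2}$$

A *gauge* is a nondecreasing function $\rho:[0,\infty)\to[0,\infty)$ with $\rho(t)\to0$ as $t\downarrow0$. We say that $\rho(\mathcal G)$ is an *exact penalty* at a local solution $(\bar x,\bar y)$ of (1) if, for some $\mu>0$,

$$F_\xi(x,y)+\mu\rho(\mathcal G(x,y))\ge F_\xi(\bar x,\bar y)\tag{3}$$

for all $(x,y)$ near $(\bar x,\bar y)$ with $y\in K(x)$ and $\mathcal G(x,y)<\infty$. For $\rho(t)=t$ this is equivalent to *partial calmness* [19], and we take it as the definition.

We use three known results. The first two apply on manifolds through countably many charts.

**(T1) Rademacher's theorem and the area formula** [6, 3.1.6 and 3.2.3]. Let $G$ be a locally Lipschitz map from an open subset of $\mathbb R^M$ to $\mathbb R^M$. The points where $G$ is not differentiable or has a singular derivative have a null image. Almost every fibre of $G$ is countable.

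**(T2) Sard's theorem in Hölder classes** [2, 13]. Let $G$ be a $\mathrm{Lip}^s$ map from an open subset of $\mathbb R^D$ to $\mathbb R^M$, and let $0\le r<M$ be an integer. If $s\ge2$ and $s\ge(D-r)/(M-r)$, then the image of $\{\operatorname{rank}DG\le r\}$ is null. For $D\le M$ this follows from (T1).

**(T3) Cell decomposition** [5, Section 4]. A semialgebraic subset of $\mathbb R^k\times\mathbb R^l$ is a finite union of submanifolds, called cells, each of which is projected submersively onto a submanifold of $\mathbb R^k$. All these manifolds can be taken of any prescribed finite smoothness.

## 3 Lower bounds

### 3.1 A family of singular maps

We use the nested cube technique of Whitney [18] and Kaufman [10]. A permutation of the digits is added in order to defeat a given gauge.

Put $r_k=2^{-k}/(k+1)$ for $k\ge0$, and for $k\ge1$ put

$$\delta_k=\frac{r_{k-1}}2=\frac{2^{-k}}k,\qquad \gamma_k=\delta_k-r_k=\frac{2^{-k}}{k(k+1)},\qquad J_k=\{n(k-1)+1,\dots,nk\}.$$

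For a sequence of signs $\varepsilon\in\{-1,1\}^{\mathbb N}$, let

$$z_k(\varepsilon)=\sum_{l=1}^k\delta_l\,(\varepsilon_j)_{j\in J_l}\in\mathbb R^n,\qquad z(\varepsilon)=\lim_{k\to\infty}z_k(\varepsilon).$$

The *cubes of level $k$* are the sets $Q=z_k(\varepsilon)+[-r_k,r_k]^n$. Such a cube determines the signs $\varepsilon_j(Q)$ for $j\le nk$. If a cube of level $k-1$ is cut into $2^n$ equal subcubes, each of them contains one concentric cube of level $k$, with margin $\gamma_k$. The points $z(\varepsilon)$ form a compact set $Z\subset[-1,1]^n$. It consists of the points that lie in a cube of every level.

For each cube $Q$ of level $k\ge1$, choose a $C^\infty$ function $\chi_Q$ with values in $[0,1]$ that equals $1$ on $Q$ and is supported in the concentric cube of half-side $r_k+\gamma_k/2$. Products of rescaled one-dimensional cutoffs give $\|D^l\chi_Q\|\le C_l\gamma_k^{-l}$. The supports at level $k$ are disjoint and lie inside the cubes of level $k-1$.

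The *core* of $Q$ is the concentric cube of half-side $\gamma_{k+1}/2$. It meets no cube of higher level, and all cutoffs of higher level vanish on it. In particular, the cores are pairwise disjoint.

Let $m\in\{1,2\}$. Define weights $\omega_j\in\mathbb R^m$ by $\omega_j=2^{-j}$ if $m=1$, and by $\omega_{2l-1}=2^{-l}e^1$, $\omega_{2l}=2^{-l}e^2$ if $m=2$. For a permutation $\pi$ of $\mathbb N$ with $\pi(j)\ge j-1$ for all $j$, set

$$h=\sum_{k\ge1}h_k,\qquad h_k=\sum_{Q\text{ of level }k}\chi_Q\sum_{j\in J_k}\varepsilon_j(Q)\,\omega_{\pi(j)}.\tag{4}$$

Then $h$ maps $\mathbb R^n$ into $[-1,1]^m$, and

$$h(z(\varepsilon))=\sum_{j\ge1}\varepsilon_j\,\omega_{\pi(j)}.\tag{5}$$

Since $\|\omega_j\|\le2^{-j/m}$, we have $\|D^lh_k\|\le C_l'2^{-nk/m}\gamma_k^{-l}$ for every $l$. For $s=l+\alpha$ it follows that

$$\|D^lh_k(x)-D^lh_k(x')\|\le C2^{-nk/m}\gamma_k^{-l}\min\Big\{1,\frac{\|x-x'\|}{\gamma_k}\Big\}\le C2^{-nk/m}\gamma_k^{-s}\|x-x'\|^\alpha.\tag{6}$$

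The numbers $2^{-nk/m}\gamma_k^{-s}$ are summable when $s<n/m$. Hence $h\in\mathrm{Lip}^s$ for every $s<n/m$.

**Lemma 3.1.** *Let $n\ge3$ and let $\rho$ be a gauge. There is a map $h:\mathbb R^n\to[-1,1]^2$, of class $\mathrm{Lip}^s$ for every $s<n/2$, such that the following hold for almost every $c\in[-1,1]^2$.*

*(i) The equation $h(x)=c$ has exactly one solution $\bar x$. It satisfies $\bar x\in[-1,1]^n$ and $Dh(\bar x)=0$.*

*(ii) There are $\ell_i\downarrow0$ such that $x^i=\bar x-\ell_ie^1\in[-1,1]^n$ and*

$$\rho\big(C\|h(x^i)-c\|\big)/\ell_i\to0\quad\text{for every } C>0.$$

*Proof.* Take $m=2$. Choose $1=k_1<k_2<\cdots$ recursively so that the indices $j_i=n(k_i-1)+1$ satisfy

$$\rho\big(i\,\|\omega_{j_{i+1}-1}\|\big)\le\delta_{k_i}/i.\tag{7}$$

Let $\pi(j_i)=j_{i+1}-1$, and let $\pi(j)=j-1$ for $j_i<j<j_{i+1}$. This permutes each block $\{j_i,\dots,j_{i+1}-1\}$ cyclically. Define $h$ by (4). Since $n/2>1$, the series converges in $C^1$. Each term is constant near every point of $Z$, so $Dh=0$ on $Z$.

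Outside $[-1,1]^n$ we have $h=0$. For $x\in[-1,1]^n\setminus Z$, let $k$ be the first level at which no cube contains $x$. The terms of (4) of lower level depend only on the cube of level $k-1$ containing $x$, and those of higher level vanish. At most one cube contributes to $h_k(x)$. Hence $h(\mathbb R^n\setminus Z)$ lies in countably many line segments and is null in $\mathbb R^2$.

Almost every $c\in[-1,1]^2$ has exactly one expansion of the form (5). Together with the previous paragraph, this proves (i).

Under normalized Lebesgue measure on the square, the signs in this expansion are independent and uniformly distributed. For almost every $c$ we therefore have $\varepsilon_{j_i}=1$ for infinitely many $i$. Reversing this one sign moves $\bar x$ by $-2\delta_{k_i}e^1$ to another point of $Z$, and it changes $h$ by $-2\omega_{j_{i+1}-1}$. Along these indices, (7) gives (ii) with $\ell_i=2\delta_{k_i}$. □

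### 3.2 Two counterexamples

**Theorem 3.2.** *Let $n\ge3$, let $\rho$ be a gauge and let $h$ be the map of Lemma 3.1. Consider the program to*

$$\text{minimize } \|x+2e^1\|^2+(n+9)\|y\|^2\ \text{ subject to } y\in\operatorname*{argmin}_{y'\in[-2,2]^2}h(x)^\top y'.$$

*Its data are of class $\mathrm{Lip}^s$ for every $s<n/2$. For almost every shift $u$ near $0$ and every tilt $\xi$ near $0$, problem (1) has a unique global solution $(\bar x,\bar y)$, and:*

*(i) $\rho(\mathcal G)$ is not an exact penalty at $(\bar x,\bar y)$;*

*(ii) the only lower level multiplier is $\lambda=0$, the point $(\bar x,\bar y,0)$ is not a KKT point of (2), and the Guignard CQ fails there.*

*Proof.* For small $u$, the follower's feasible set is a polygon $Y$ independent of $x$. It lies in the ball of radius $4$, and its constraints hold strictly on the closed unit ball. Up to an additive constant, which we drop,

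$$F_\xi(x,y)=\|x-\hat x\|^2+(n+9)\|y-\hat y\|^2,$$

where $(\hat x,\hat y)\to(-2e^1,0)$ as $\xi\to0$. For small $\xi$ we have $\|\hat y\|<1$, $\partial F_\xi/\partial x_1\ge1$ for $x\in[-1,1]^n$, and

$$\max_{x\in[-1,1]^n}\|x-\hat x\|^2<(n+9)(1-\|\hat y\|)^2.\tag{8}$$

Indeed, (8) reads $n+8<n+9$ at $\xi=0$.

For almost every small $u$, Lemma 3.1 applies to $c=-u_a$ and provides $\bar x$. The follower's cost vanishes at $\bar x$, so $\Psi(\bar x)=Y$. For $x\ne\bar x$ the cost is nonzero, so every $y\in\Psi(x)$ lies on the boundary of $Y$ and has $\|y\|>1$. By (8), the unique global solution is $(\bar x,\bar y)=(\bar x,\hat y)$.

At the points $x^i$ of Lemma 3.1,

$$F_\xi(x^i,\bar y)\le F_\xi(\bar x,\bar y)-\ell_i,\qquad \mathcal G(x^i,\bar y)\le8\|h(x^i)-c\|.$$

Thus (3) fails for large $i$, whatever $\mu$ is. This proves (i).

No lower level constraint is active at $\bar y$, so $\lambda=0$. Since $Dh(\bar x)=0$, all constraints in (2) have zero derivative with respect to $x$ at $(\bar x,\bar y,0)$. The KKT conditions would force $\nabla_xF_\xi(\bar x,\bar y)=0$, which is false. The point solves (2) globally, so the Guignard CQ fails. □

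**Remark 3.3.** For $\rho(t)=1/\log(e+1/t)$ with $\rho(0)=0$, no power $\mathcal G^\gamma$ with $\gamma>0$ is an exact penalty. The stationarity systems of [4, Theorems 3.5 and 3.6] fail too, because in each the first equation reduces to $\nabla_xF_\xi=0$.

The follower satisfies Slater's condition and has a solution for every $x$. To meet the remaining hypothesis of [4, Theorem 4.2], compose $F$ with a smooth increasing function that is the identity up to a large value and is eventually a multiple of the square root. The objective becomes globally Lipschitz, and for small tilts nothing changes in the conclusion.

If the leader's objective is not tilted, counterexamples exist with twice as many derivatives.

**Theorem 3.4.** *Let $n\ge3$. There is a program with $m=1$ whose data $F,\theta$ are of class $\mathrm{Lip}^s$ for every $s<n$ and which has the following property. For $\xi=0$ and every small shift $u$ such that $u_a$ is not a dyadic rational, problem (1) has a unique global solution and is not partially calm there.*

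*Proof.* Define $h$ by (4) with $m=1$ and $\pi$ the identity. On the core of a cube $Q$ of level $k$, the function $h$ has the constant dyadic value $\sum_{j\le nk}\varepsilon_j(Q)2^{-j}$. Let the follower minimize $h(x)y$ over $[-2,2]$.

Choose smooth functions $\psi_Q$ with values in $[0,1]$, supported in the core of $Q$, equal to $1$ at its centre, and satisfying $\|D^l\psi_Q\|\le C_l\gamma_{k+1}^{-l}$. Choose also a $C^\infty$ function $g\ge0$ whose zero set is $Z$ and all of whose derivatives vanish on $Z$. Such a function exists for every closed set. Put

$$F(x,y)=y^2+g(x)-\sum_{k\ge1}k2^{-nk}\sum_{Q\text{ of level }k}\psi_Q(x).$$

As in (6), $F\in\mathrm{Lip}^s$ for every $s<n$. The double sum is at most $1/2$, because the cores are disjoint.

For small $u$, the follower's interval contains $[-1,1]$ and lies in $[-4,4]$. Let $(x,y)$ be feasible for (1). If $h(x)\ne-u_a$, then $|y|\ge1$ and $F(x,y)\ge1/2$. If $h(x)=-u_a$, then $x$ lies in no core, so $F(x,y)=y^2+g(x)$. By (5), exactly one $\bar x\in Z$ satisfies $h(\bar x)=-u_a$. Hence $(\bar x,0)$ is the unique global solution, with value $0$.

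Let $z_k$ be the centre of the cube of level $k$ containing $\bar x$. Then $|h(z_k)+u_a|\le2^{-nk}$, so $\mathcal G(z_k,0)\le4\cdot2^{-nk}$. Taylor's formula at $\bar x$ gives $g(z_k)\le C2^{-nk}$. For each $\mu$, therefore,

$$F(z_k,0)+\mu\,\mathcal G(z_k,0)\le(C+4\mu-k)2^{-nk}<0$$

when $k$ is large. Since $z_k\to\bar x$, partial calmness fails. □

## 4 Partial calmness at and above the thresholds

In this section $n,m,p\ge1$ are arbitrary, and $F$ and $\theta$ are of class $C^{1,1}$.

### 4.1 A sufficient condition

We use Fritz John multipliers, so that no lower level CQ is needed. Regard $\vartheta=(a,B,b)\in P$ as a free variable, let $B_i$ be the rows of $B$, and put $\sigma_i=b_i-B_iy$. Define

$$W=\Big\{w=(\vartheta,y,\beta)\in P\times\mathbb R^m\times\mathbb R^{p+1}\ \Big|\ \sum_{i=0}^p\beta_i=1,\ \ \beta_0a+\sum_{i=1}^p\beta_iB_i^\top=0\Big\}.$$

For a subset $I$ of the list of functions $\beta_0,\dots,\beta_p,\sigma_1,\dots,\sigma_p$, let $W_I$ be the set of points of $W$ at which exactly the members of $I$ vanish.

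At a point of $W_I$, the equations defining $W$ and the members of $I$ have linearly independent differentials. To see this, note first that $b_i$ occurs only in $\sigma_i$. Among the functions other than the $\sigma_i$, the pair $(a,B)$ occurs only in the vector equation, whose derivative in $(a,B)$ is onto because $\beta\ne0$. What remains is the sum of all $\beta_i$ and a proper subset of the $\beta_i$. Consequently $W$ and the $W_I$ are smooth semialgebraic manifolds.

Define $H:\mathbb R^n\times W\to P$ by

$$H(x,w)=\vartheta-\theta(x),$$

and let $H_I$ be its restriction to $\mathbb R^n\times W_I$. For $w\in W_I$, the *corank* of $(x,w)$ is the codimension in $P$ of the image of $DH_I(x,w)$.

A *lift* of a feasible point $(x,y)$ of (1) is a point $(x,w)\in H^{-1}(u)$ with the same $y$ and with

$$\beta\ge0,\qquad\sigma\ge0,\qquad\beta_i\sigma_i=0\quad(i=1,\dots,p).\tag{9}$$

Conversely, if a point of $H^{-1}(u)$ satisfies (9) and $\beta_0>0$, then its components $(x,y)$ are feasible for (1).

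**Proposition 4.1.** *Suppose that all lifts of a local solution $(\bar x,\bar y)$ of (1) have corank zero. Then (1) is partially calm at $(\bar x,\bar y)$, and (2) satisfies the Guignard CQ at $(\bar x,\bar y,\lambda)$ for every lower level multiplier $\lambda$.*

The product penalty in the proof is standard for complementarity constraints, see [15]. The rounding step is a version of the concavity argument for zero-one programs in [14].

*Proof.* Fix a lift $(\bar x,\bar w)$ with $\bar w\in W_I$. We first show that, for some $\mu$,

$$F_\xi(x,y)-F_\xi(\bar x,\bar y)\ge-\mu\sum_{i=1}^p\beta_i\sigma_i\tag{10}$$

at all points of $H^{-1}(u)$ near this lift with $\beta,\sigma\ge0$.

Corank zero means that $H$ and the members of $I$ together form a submersion at the lift. Hence $H^{-1}(u)$ has a $C^{1,1}$ parametrization by a small box in which the members of $I$ are among the coordinates. On this box the other $\beta_i,\sigma_i$ are bounded below by some $\eta>0$. Let $\Phi$ be the left side of (10) in these coordinates, and let $L$ be a Lipschitz constant for both $\Phi$ and $\nabla\Phi$.

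By local optimality, $\Phi\ge0$ at the points satisfying (9) with $\beta_0>0$. This extends to $\beta_0=0$ by continuity, since in that case $\beta_0$ is a coordinate and can be increased without affecting (9).

Now take a point $z$ near the centre of the box with $\beta,\sigma\ge0$. For each $i\ge1$, at least one of $\beta_i,\sigma_i$ belongs to $I$. If exactly one does, that coordinate is at most $\beta_i\sigma_i/\eta$, and we replace it by zero. The resulting point $z'$ satisfies

$$\Phi(z)\ge\Phi(z')-(L/\eta)\sum_{i=1}^p\beta_i\sigma_i .$$

If both belong to $I$ and $\beta_i+\sigma_i>0$, replace the pair at random by $(\beta_i+\sigma_i,0)$ with probability $\beta_i/(\beta_i+\sigma_i)$, and by $(0,\beta_i+\sigma_i)$ otherwise. This preserves its mean, and the mean squared displacement is $2\beta_i\sigma_i$. The resulting random point $z''$ lies in the box and satisfies (9). Hence

$$0\le\mathbb E\,\Phi(z'')\le\Phi(z')+\frac L2\,\mathbb E\|z''-z'\|^2\le\Phi(z')+L\sum_{i=1}^p\beta_i\sigma_i .$$

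The products in both estimates are evaluated at $z$. This proves (10).

Suppose that partial calmness fails. Then there are $(x^k,y^k)\to(\bar x,\bar y)$ with $y^k\in K(x^k)$ and finite gaps $\mathcal G_k$ such that

$$F_\xi(x^k,y^k)+k\,\mathcal G_k<F_\xi(\bar x,\bar y).\tag{11}$$

In particular $\mathcal G_k\to0$. Let $\sigma^k=b(x^k)-B(x^k)y^k$. Linear programming duality gives $\lambda^k\ge0$ with $a(x^k)+B(x^k)^\top\lambda^k=0$ and $\mathcal G_k=\langle\lambda^k,\sigma^k\rangle$. Put $\beta^k=(1,\lambda^k)/(1+\sum_i\lambda_i^k)$. Then $w^k=(\theta(x^k)+u,y^k,\beta^k)\in W$ and $\sum_{i\ge1}\beta_i^k\sigma_i^k\le\mathcal G_k$. A subsequence of $(x^k,w^k)$ converges to a lift of $(\bar x,\bar y)$. Inequality (10) at that lift contradicts (11) for large $k$.

Finally, a multiplier $\lambda$ corresponds to a lift with $\beta_0>0$. Eliminate $\vartheta$ and use $\lambda_i=\beta_i/\beta_0$ as coordinates. Corank zero then says that the components of $a(x)+B(x)^\top\lambda$ and the vanishing $\lambda_i$ and $\sigma_i$ have independent gradients in $(x,y,\lambda)$. This is the MPEC linear independence CQ for (2), which implies the Guignard CQ [7]. □

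### 4.2 The exceptional perturbations

Three lemmas bound the set of perturbations for which a solution has a lift of positive corank. Only the first uses derivatives beyond $C^{1,1}$.

**Lemma 4.2.** *Let $\kappa\in\{1,2\}$ and $\theta\in\mathrm{Lip}^s$ with $s\ge\max\{2,n/\kappa\}$. Then $H$ maps the points of corank at least $\kappa$ to a null set.*

*Proof.* Apply (T3) to each $W_I$ and the projection $w\mapsto\vartheta$. Let $(x,w)$ have corank at least $\kappa$, and let $S\subset P$ be the projection of a cell containing $w$. The image of $DH_I(x,w)$ contains $T_\vartheta S+\operatorname{im}D\theta(x)$. Hence $\dim S\le N-\kappa$, and the map

$$\mathbb R^n\times S\to P,\qquad (x,\vartheta)\mapsto\vartheta-\theta(x),$$

has rank at most $r=N-\kappa$ at $(x,\vartheta)$. Since $(n+\dim S-r)/(N-r)\le n/\kappa$, we can apply (T2) to each of these finitely many maps. □

The next lemma replaces Sard's theorem in corank one. It shows that a single degenerate equation acts like an inequality at a minimizer that has no multiplier. The idea is related to Clarke's observation that problems with inequality constraints are calm for almost every right-hand side [3, Section 6.4]. The variable $\tau$ serves to handle lifts with $\beta_0=0$.

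**Lemma 4.3.** *Let $O\subset\mathbb R^D\times\mathbb R$ be open, and let $G:O\to\mathbb R^M$ and $\Phi:O\to\mathbb R$ be of class $C^1$. Let $E$ be the set of points $(z,0)\in O$ such that:*

*(a) $D_zG(z,0)$ has rank $M-1$, and $D_z\Phi(z,0)$ is not in its row space;*

*(b) $\Phi(z',\tau)\ge\Phi(z,0)$ for all $(z',\tau)$ near $(z,0)$ with $\tau>0$ and $G(z',\tau)=G(z,0)$.*

*Then $G(E)$ is null.*

*Proof.* By (a), after reordering the components of $G$, each point of $E$ has a $C^1$ chart with coordinates $(q,t,v,\tau)\in\mathbb R^{M-1}\times\mathbb R\times\mathbb R^{D-M}\times\mathbb R$ in which

$$G=(q,\ g(q,t,v,\tau)),\qquad\Phi=t.$$

Countably many such charts cover $E$. Fix one, and let $(\bar q,\bar t,\bar v,0)$ be any point of $E$ in it. Let $\bar g$ be the value of $g$ at this point. The rank condition gives $\partial g/\partial t=0$ there.

Choose a closed box $R_q\times[t_0,t_1]\times R_v\times[-\tau_1,\tau_1]$ with rational vertices that lies in the chart, contains the point in its interior, and is small enough for (b). Then $g\ne\bar g$ on the connected set

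$$\{\bar q\}\times[t_0,\bar t)\times R_v\times(0,\tau_1].$$

So either $g<\bar g$ or $g>\bar g$ throughout this set. In the first case define

$$\hat g(q,t)=\max_{v\in R_v}g(q,t,v,0),$$

and in the second case use the minimum. The function $\hat g$ is Lipschitz on $R_q\times[t_0,t_1]$. Letting $t\uparrow\bar t$ and $\tau\downarrow0$ shows that $\hat g(\bar q,\bar t)=\bar g$.

The function $t\mapsto\hat g(\bar q,t)-g(\bar q,t,\bar v,0)$ has constant sign and vanishes at $\bar t$. If $\hat g$ is differentiable at $(\bar q,\bar t)$, it follows that $\partial\hat g/\partial t=0$ there. Thus $(\bar q,\bar g)$ is the image, under the Lipschitz map $(q,t)\mapsto(q,\hat g(q,t))$, of a point where this map is nondifferentiable or singular. These images form a null set by (T1), and only countably many functions $\hat g$ occur. □

Call $(x,w)\in\mathbb R^n\times W_I$ *stationary for $\xi$* if there is $\nu\in P$ such that $F_\xi-\langle\nu,H_I\rangle$ has zero differential on $\mathbb R^n\times W_I$ at $(x,w)$.

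**Lemma 4.4.** *For almost every $(u,\xi)$, every point of $H^{-1}(u)$ that is stationary for $\xi$ has corank zero.*

*Proof.* Apply (T3) to each $W_I$ and the projection $w\mapsto(\vartheta,y)$. For each projected cell $S\subset P\times\mathbb R^m$, the set

$$\mathcal N_S=\{(\vartheta,y,\nu,v)\mid(\vartheta,y)\in S,\ (-\nu,v)\perp T_{(\vartheta,y)}S\}$$

is a manifold of dimension $N+m$. Define $\Xi_S:\mathbb R^n\times\mathcal N_S\to P\times\mathbb R^n\times\mathbb R^m$ by

$$\Xi_S(x,\vartheta,y,\nu,v)=\big(\vartheta-\theta(x),\ -\nabla_xF(x,y)-D\theta(x)^\top\nu,\ v-\nabla_yF(x,y)\big).$$

This is a locally Lipschitz map between manifolds of equal dimension.

Let $(x,w)\in H^{-1}(u)$ be stationary for $\xi$ with multiplier $\nu$, and let $S$ be the projection of a cell containing $w$. Put $v=\nabla_yF(x,y)+\xi_y$. Stationarity in $w$ gives $(\vartheta,y,\nu,v)\in\mathcal N_S$. Stationarity in $x$ then gives $\Xi_S(x,\vartheta,y,\nu,v)=(u,\xi)$.

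If the corank is positive, some $\nu_0\ne0$ is orthogonal to the image of $DH_I(x,w)$. Then $\nu+t\nu_0$ is a multiplier for every real $t$, so $\Xi_S^{-1}(u,\xi)$ is uncountable. By (T1), such pairs $(u,\xi)$ form a null set. □

**Theorem 4.5.** *(i) Let $F\in C^{1,1}$ and $\theta\in\mathrm{Lip}^s$ with $s\ge\max\{2,n/2\}$. For almost every $(u,\xi)$, problem (1) is partially calm at every local solution, and (2) satisfies the Guignard CQ there for every lower level multiplier.*

*(ii) Let $\theta\in\mathrm{Lip}^s$ with $s\ge\max\{2,n\}$. For almost every $u$, the same conclusions hold simultaneously for all $F\in C^{1,1}$ and all $\xi$.*

*Proof.* Part (ii) follows from Lemma 4.2 with $\kappa=1$ and Proposition 4.1.

For (i), we show that for almost every $(u,\xi)$ no local solution has a lift of positive corank. Lemma 4.2 with $\kappa=2$ excludes corank at least two. Lemma 4.4 excludes stationary lifts of corank one.

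It remains to treat nonstationary lifts of corank one. Fix $I$. In countably many charts, we apply Lemma 4.3 with $z=(x,w,\xi)$, $w\in W_I$, and with

$$G=(H,\xi),\qquad\Phi=F_\xi(x,y).$$

If $\beta_0\notin I$, let $G$ and $\Phi$ be independent of $\tau$. If $\beta_0\in I$, let $w$ range over the submanifold of $W$ on which the other members of $I$ vanish, and use $\tau=\beta_0$ as one of its coordinates. Locally, $W_I$ is then the set $\{\tau=0\}$.

Condition (a) holds at every nonstationary lift of corank one. In both cases, the points with $\tau>0$ near a lift satisfy (9) and $\beta_0>0$. Those with the same value of $G$ therefore give feasible points of the same problem (1). So (b) holds at every lift of a local solution. By Lemma 4.3, the corresponding pairs $(u,\xi)$ form a null set. Proposition 4.1 completes the proof. □

Theorem 3.2 with $\rho(t)=t$, Theorem 3.4 and Theorem 4.5 together give both thresholds, including their endpoints.

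**Corollary 4.6.** *Fix $n\ge4$ and $s\ge1$. Consider all programs (1) with $n$ leader variables, arbitrary $m$ and $p$, and $F,\theta\in\mathrm{Lip}^s$.*

*(i) Each of them is partially calm at all local solutions for almost every $(u,\xi)$ if and only if $s\ge n/2$.*

*(ii) Each of them is partially calm at all local solutions for $\xi=0$ and almost every $u$ if and only if $s\ge n$.*

## 5 Application to the DAP

In the DAP the leader fits a demand vector $d$ and link flows $v$ to a target $\hat d$ and traffic counts $\hat v$. The flows minimize a cost $f(d,v)$ over the set $V(d)$ of flows that meet the demand and the route capacities [4, Section 5]. If $f(d,v)=t^\top v$ with constant $t$, partial calmness follows from [12, Theorem 4.1]. We now let $t$ depend on the demand, which extends the cost model of [4]. The phenomenon of Theorem 3.2 then appears with positive link costs and the ordinary least squares objective.

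Take $n\ge3$ origin-destination pairs. The first is joined by three parallel links, and each of the others by a link of its own. Let $M=n+5$ and give every route the capacity $6M$, so that

$$V(d)=\{v\in[0,6M]^{n+2}\mid v_1+v_2+v_3=d_1,\ \ v_{j+2}=d_j\ \ (2\le j\le n)\}.$$

Fix a gauge $\rho$ and take $h$ from Lemma 3.1. With $d^0=(3M,\dots,3M)$ and $x=d-d^0$, define

$$t(d)=(3+h_1(x),\,3+h_2(x),\,3,\dots,3),\qquad F(d,v)=\|d-\hat d\|^2+\|v-\hat v\|^2,$$

where $h_1,h_2$ now denote the two components of $h$. The costs $t$ are of class $\mathrm{Lip}^s$ for every $s<n/2$.

**Theorem 5.1.** *Let $\hat d$ be sufficiently close to $d^0-4e^1$ and $\hat v$ sufficiently close to $(M,M,M,3M,\dots,3M)$. For almost every small $u\in\mathbb R^{n+2}$, the DAP with $d\in\mathbb R^n$ and $f(d,v)=(t(d)+u)^\top v$ has a unique global solution, and $\rho(\mathcal G)$ is not an exact penalty there.*

*Proof.* Let $v(d)$ be the orthogonal projection of $\hat v$ onto the affine space given by the equations in $V(d)$, and put $R(d)=F(d,v(d))$. At the reference values of $\hat d$ and $\hat v$,

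$$R(d)=(x_1+4)^2+\tfrac13x_1^2+2\sum_{j\ge2}x_j^2.$$

For $x\in[-1,1]^n$ we thus have $0<v(d)<6M$ componentwise, $R(d)<2n+24$ and $\partial R/\partial d_1>5$. These strict inequalities persist for nearby $\hat d$ and $\hat v$.

If the three parallel links do not all have the same cost, an optimal flow leaves a most expensive one empty or fills a cheapest one. Since $M^2>2n+24$, such a flow has $F>2n+24$ when $\hat v$ is close enough to its reference value.

The three costs are equal exactly when $h(x)=c$, where $c=(u_3-u_1,\,u_3-u_2)$. For almost every small $u$, Lemma 3.1 applies to this $c$ and gives a unique $\bar x$. At $\bar d=d^0+\bar x$ all feasible flows are optimal. Hence $(\bar d,v(\bar d))$ is the unique global solution.

At $d^i=d^0+x^i$ we have

$$R(d^i)\le R(\bar d)-5\ell_i,\qquad\mathcal G(d^i,v(d^i))\le2(3M+1)\,\|h(x^i)-c\|.$$

By Lemma 3.1(ii), inequality (3) fails for every $\mu$. □
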